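\documentclass{amsart}
\usepackage{geometry, amsthm, amsmath, amssymb, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\id}{\mathrm{id}}

\title{Sparse deconvolution on graphs at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how strongly noise is amplified when $J$ heat kernels on a graph are identified from their superposition. Consider any connected graph of bounded degree with randomly perturbed edge weights, and let $0=\lambda_1<\lambda_2<\dots$ be its Laplacian eigenvalues. For fixed $J$, the best possible amplification at time $t$ is, with high probability, $e^{t\lambda_{2J}}$ up to a factor polynomial in the number of vertices. This holds for all $t\ge0$ and requires no separation of the sources. It follows from an inverse-polynomial lower bound for all minors of the lowest eigenvectors. We also obtain a convex program that recovers any number of sources separated at the diffusive scale, up to a logarithm, and the corresponding stability law when each heat kernel has its own time parameter.
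\end{abstract}

\maketitle

\section{Introduction}

Sparse deconvolution is the recovery of point sources that are seen only through a blurring kernel. On the line and the circle, separated sources can be found by convex optimization \cite{CFG}. Without separation, noise is amplified by a power of the resolution that grows with the number of clustered sources \cite{Donoho}. These results rest on the algebra of exponentials. The same problem arises on networks when one looks for the origins of a diffusion \cite{Pena}, but there no such algebra is available.

Let $\Delta$ be the Laplacian of a connected weighted graph with $N$ vertices. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $-\Delta$, with real orthonormal eigenvectors $\psi_1,\dots,\psi_N$. We observe
$$
 f=e^{t\Delta}g+\omega,\qquad g=\sum_{j=1}^Jc_j\delta_{v_j},\qquad \|\omega\|_2\le\epsilon .
$$
Inverting the semigroup amplifies the noise by $e^{t\lambda_N}$. Bodmann and May \cite{BM} used heat kernel bounds to construct dual certificates, and showed that $\ell^1$-minimization stably recovers separated sources. Their hypothesis forces $t<\zeta/(2e)$, where $\zeta$ is the smallest distance between two vertices, however far apart the sources are. This leaves open for how long the sources of a diffusion can be identified, and at what cost.

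\begin{definition}
The \emph{optimal amplification} $\amp_J(t)$ is the infimum of all $A$ for which some map $f\mapsto\hat g$ achieves $\|\hat g-g\|_2\le A\epsilon$ for every $g$ with at most $J$ nonzero values and every $\|\omega\|_2\le\epsilon$. By scaling, it does not depend on $\epsilon>0$.
\end{definition}

Exact symmetries can make sparsity useless. If two leaves $x,y$ are joined to the same vertex with weight one, then $\delta_x-\delta_y$ is an eigenvector and $\amp_1(t)\ge e^t$, although $\lambda_2$ may be of order $N^{-2}$. As in smoothed analysis \cite{ST}, we therefore keep the graph arbitrary and perturb its weights at random. A perturbation of inverse-polynomial size is enough. Our main result, Theorem~\ref{thm:main}, is that then, with high probability,
\begin{equation}\label{eq:law}
 e^{t\lambda_{2J}}\le\amp_J(t)\le N^Ce^{t\lambda_{2J}}\qquad\text{for all }t\ge0,
\end{equation}
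where $C$ depends on $J$ and the maximal degree, but not otherwise on the graph. On a square grid with weights uniform in $[1/2,1]$, for example, the amplification stays polynomial exactly until $t$ is of order $N\log N$. Inverting the semigroup loses this property at order $\log N$.

The upper bound follows from Theorem~\ref{thm:minors}: for fixed $k$, every minor of the matrix $(\psi_1,\dots,\psi_k)$ has absolute value at least $N^{-C}$. This is a quantitative analogue, at the bottom of the spectrum, of Chebotar\"ev's theorem on Fourier matrices of prime order \cite{Tao}. The earlier results that we know for general graphs are qualitative. Emmrich \cite{Emmrich} showed that no minor vanishes if the characteristic polynomial has a large Galois group. Poignard, Pereira and Pade \cite{PPP} proved that generic weights give simple eigenvalues and eigenvectors without zeros. Pineda Montoya, Gallego Gonz\'alez, Porras Barrera and R\'ua Mu\~noz \cite{PGPR} proved that the entries of nonconstant eigenvectors are generically distinct, and asked for a polynomial bound for $\psi_2$ under random weights. The case $k=2$ of Theorem~\ref{thm:minors} answers their question for bounded degree.

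The difficulty is that a minor is an algebraic function of high degree in many weights. Such a function can be nonzero and yet typically exponentially small, as the entries of localized eigenvectors are. We first use positivity to rule out exponential decay for the lowest eigenvectors. We then show that a few edges near any given vertex move the lowest eigenvalues independently. When these eigenvalues are used as coordinates, the rest of the graph enters only through boundedly many parameters. Elimination then compares the graph with one in which neighborhoods of the sources have been cut out.

The estimator in \eqref{eq:law} searches over supports, so it takes polynomial time only for fixed $J$, and we do not make $C$ explicit. For separated sources the dependence on $J$ can be removed. Theorem~\ref{thm:lp} shows that a weighted version of the program in \cite{BM} recovers any number of sources at mutual distance $C\sqrt{t\log N}$ with polynomial amplification, for $t$ up to order $\lambda_2^{-1}\log N$. By \eqref{eq:law}, no method does so much later, even for one source.

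Section~\ref{sec:prelim} introduces the random model and two tools. Section~\ref{sec:noiseless} bounds the minors, and Section~\ref{sec:noisy} deduces \eqref{eq:law}. Section~\ref{sec:general} treats the convex program and heat kernels whose time parameter depends on their center.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(V,E)$ is a connected simple graph with $N\ge3$ vertices, each of degree at most $d$.

\begin{definition}\label{def:model}
Let $Q\ge N$. The weights $b=(b_e)_{e\in E}$ are \emph{$Q$-random} if they are independent, take values in $[1/Q,1]$, and have densities bounded by $Q$.
\end{definition}

We assume this from now on. For instance, each $b_e$ may be uniform on its own subinterval of length $1/Q$. In \eqref{eq:law}, $Q$ is a fixed power of $N$.

We orient each edge $e=\{x,y\}$ arbitrarily and put $\delta_e=\delta_x-\delta_y$ and $u(e)=u(x)-u(y)$. Then
$$
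 L=-\Delta=\sum_{e\in E}b_e\,\delta_e\delta_e^{\top}.
$$
Subgraphs carry their own Laplacians, defined by the same formula. We have $\lambda_N\le2d$. Also $\lambda_2\ge Q^{-3}$, because $\psi_2$ changes by at least $N^{-1/2}$ along a path with fewer than $N$ edges. We write $\partial_e=\partial/\partial b_e$. A simple eigenvalue satisfies
\begin{equation}\label{eq:first}
 \partial_e\lambda_j=\psi_j(e)^2,\qquad \sum_eb_e\,\partial_e\lambda_j=\lambda_j .
\end{equation}

We fix an integer $k$ with $2\le k\le N$. Constants $C$ depend only on $k$, $d$ and the exponent $\tau$ in the next definition.

\begin{definition}
For nonnegative random variables, $X\prec Y$ means that for every $\tau>0$ there is $C=C(k,d,\tau)$ such that $\mathbb P(X>Q^CY)\le Q^{-\tau}$.
\end{definition}

This relation is transitive and compatible with sums and products. By the union bound, any $Q^C$ such estimates hold simultaneously. We may therefore apply them to edges, or vertex sets of bounded size, that are selected after the weights are drawn. Since $Q$-random weights are also $Q^C$-random, we may assume that $Q$ exceeds any given constant.

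The first tool is qualitative. The last paragraph of its proof is Emmrich's argument \cite{Emmrich}.

\begin{lemma}\label{lem:galois}
Let a connected graph on $n$ vertices have complex weights that are algebraically independent over $\mathbb Q$. Then its Laplacian has simple eigenvalues, and all minors of its eigenvector matrix are nonzero.
\end{lemma}

\begin{proof}
We may assume $n\ge3$. The polynomial $q=\det(\mu-L)/\mu$ is monic in $\mu$, homogeneous in $(b,\mu)$, of degree one in each weight, and not divisible by $\mu$. Suppose $q=q_1q_2$ nontrivially. Each weight occurs in exactly one factor, and each factor contains a weight. By connectivity, two adjacent edges have weights $s,s'$ in different factors. Setting all other weights to zero gives
$$
 q_1(s,\mu)\,q_2(s',\mu)=\mu^{n-3}\bigl(\mu^2-2(s+s')\mu+3ss'\bigr).
$$
This is impossible, because the quadratic is irreducible and involves both $s$ and $s'$. Thus $q$ is irreducible over $\mathbb Q(b)$, its roots are simple, and its Galois group is transitive.

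This group is the symmetric group $S_{n-1}$, by induction on $n$. Indeed, choose a vertex whose removal leaves a connected graph, with polynomial $q_0$. Setting the weights at this vertex to zero specializes $q$ to the separable polynomial $\mu q_0$. The Galois group of a separable specialization embeds as a permutation group. So the group of $q$ contains all permutations fixing one root, and transitivity gives the claim.

Choose the eigenvectors for the roots of $q$ to be Galois conjugates. They span the vectors of sum zero, whose restrictions to a nonempty proper vertex subset $S$ fill $\mathbb C^S$. Hence there is a nonzero minor with rows $S$ that omits the constant eigenvector and, by basis exchange, one that includes it. Up to sign, the Galois group permutes the minors of each kind transitively.
\end{proof}

In particular, almost surely every connected subgraph has simple eigenvalues, which are locally analytic in $b$.

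\begin{definition}
A function of the weights is \emph{admissible} if it has the form $\Phi(b,\nu_1,\dots,\nu_r)$, where $r\le C$, $\Phi$ is a deterministic polynomial of degree at most $Q^C$, and each $\nu_i$ is the eigenvalue with a prescribed index of a prescribed connected subgraph. Quotients of such functions with almost surely nonzero denominator are also called admissible.
\end{definition}

\begin{lemma}\label{lem:logder}
If $F$ is admissible, then $|\partial_eF|\prec|F|$ for every edge $e$. The constants do not depend on the coefficients of the polynomials defining $F$.
\end{lemma}

\begin{proof}
By the quotient rule it suffices to treat $F=\Phi(b,\nu_1,\dots,\nu_r)$. Fix all weights except $s=b_e$. Let $p(s,y)$ be the product of $y-\Phi(b,\nu_1',\dots,\nu_r')$ over all choices of eigenvalues $\nu_i'$ of the respective subgraphs. By symmetry, $p$ is a polynomial. It is monic in $y$, has degree $n\le Q^C$, and satisfies $p(s,F(s))=0$.

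Let $\tilde p$ be the product of the distinct irreducible factors of $p$ that involve $s$. Where $F$ is not locally constant, $\tilde p(s,F(s))=0$. For no $y_0$ does $\tilde p(\cdot,y_0)$ vanish identically. Let $Z\subset\mathbb C$ consist of the zeros of $\tilde p(\cdot,0)$ and of the discriminant of $\tilde p$ in $y$. Then $|Z|\le n^2$, so outside an event of probability $2\varrho n^2Q$ the disc of radius $\varrho$ about $b_e$ misses $Z$.

If $F'(b_e)\ne0$, then $F$ continues holomorphically to this disc, has no zero there, and takes no value more than $n$ times. By Landau's theorem \cite[Ch.~XII]{Conway}, the image of $\log F$ contains a disc of radius $c\varrho|F'(b_e)/F(b_e)|$, with an absolute constant $c>0$. A disc of radius greater than $\pi n$ contains $n+1$ points that are congruent modulo $2\pi i$. Hence $|F'(b_e)|\le\pi n(c\varrho)^{-1}|F(b_e)|$. Now take $\varrho=(2n^2Q^{1+\tau})^{-1}$.
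\end{proof}

\section{Recovery from Noiseless Low-Frequency Data}\label{sec:noiseless}

We aim to show that the coefficients $\langle g,\psi_j\rangle$, $j\le2J$, determine $g$ through a well-conditioned system. The first step is that the resolvent cannot decay by more than a polynomial factor near the bottom of the spectrum. For $R=(L-\mu)^{-1}$ we write $R(e,e')=\langle R\delta_e,\delta_{e'}\rangle$, and likewise for vertices.

\begin{proposition}\label{prop:green}
Fix $\mu\in[Q^{-3},2d]$, and let $\mathcal E$ be the event that at most $k$ eigenvalues of $L$ lie below $\mu$. Uniformly in $\mu$, we have $\|R\|\prec1$ and $1_{\mathcal E}\prec|R(e_0,e)|$ for all edges $e_0,e$.
\end{proposition}

\begin{proof}
We begin with three probabilistic estimates. Let $\nu$ be an eigenvalue of a prescribed connected subgraph. Lemma~\ref{lem:logder} for $\nu-\mu$ and \eqref{eq:first} give $\nu\prec|\nu-\mu|$, hence $\mu\prec|\nu-\mu|$. So $\|R\|\prec1$, and the same holds for the resolvent of any prescribed subgraph.

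Since $\partial_{e'}R(e_0,e)=-R(e_0,e')R(e',e)$, the lemma also gives
\begin{equation}\label{eq:triangle}
 |R(e_0,e')|\,|R(e',e)|\prec|R(e_0,e)| .
\end{equation}

Next we claim that
\begin{equation}\label{eq:adjacent}
 1\prec|R(e,e')|\qquad\text{for distinct adjacent edges }e,e'.
\end{equation}
Write $R(e,e')=P(b)/\det(L-\mu)$, where $P$ is affine in each weight. Let $b^0$ arise by setting to zero all other weights at the three endpoints of $e,e'$, and let $L^0,R^0$ be the corresponding operators. At most $3d$ weights change. Taylor's formula at $b$ and repeated use of Lemma~\ref{lem:logder} give $|P(b^0)|\prec|P(b)|$. Since $L-L^0$ has rank at most $3d$,
$$
 \Bigl|\frac{\det(L-\mu)}{\det(L^0-\mu)}\Bigr|\le(1+2d\|R^0\|)^{3d}\prec1 .
$$
Thus $|R^0(e,e')|\prec|R(e,e')|$. For $b^0$ the two edges form an isolated path, on which
$$
 R^0(e,e')=\frac{\pm\mu}{\mu^2-2(b_e+b_{e'})\mu+3b_eb_{e'}} .
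$$
The denominator is bounded, and \eqref{eq:adjacent} follows.

The rest of the proof is deterministic. Suppose that $\mathcal E$ occurs, and that $\|R\|\prec1$, \eqref{eq:triangle} and \eqref{eq:adjacent} hold as inequalities with a factor $K=Q^C\ge d^2Q^6$. Define levels by
$$
 |R(e_0,e)|=K^{-\ell(e)},\qquad \ell(x)=\min_{e\ni x}\ell(e).
$$
An edge adjacent to $e_0$ has level at most $1$, and by connectivity all levels are finite. Using \eqref{eq:triangle} in both orders gives
$$
 |R(e,e')|\le K^{1-|\ell(e)-\ell(e')|}.
$$
By \eqref{eq:adjacent}, the levels of adjacent edges differ by at most $2$, and so do those of adjacent vertices. Now $LRL=L+\mu+\mu^2R$ and $L\delta_x=\sum_{e\ni x}\pm b_e\delta_e$. For distinct nonadjacent vertices this yields
\begin{equation}\label{eq:decay}
 |R(x,y)|\le d^2\mu^{-2}K^{3-|\ell(x)-\ell(y)|}\le K^{4-|\ell(x)-\ell(y)|}.
\end{equation}

Suppose that $\max_V\ell-\min_V\ell\ge25k$. Then there are vertices $x_0,\dots,x_k$ with $|\ell(x_i)-\min_V\ell-25i|\le1$. The sets $A_i=\{y:|\ell(y)-\ell(x_i)|\le10\}$ are disjoint, and no edge joins two of them. By the min-max principle, for one of these sets, say $A$ with center $x$, the principal submatrix $L[A]$ has smallest eigenvalue at least $\lambda_{k+1}\ge\mu+1/K$.

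The matrix $L[A]-\mu$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Put $\phi=1+\mu(L[A]-\mu)^{-1}\mathbf 1$ on $A$ and $\phi=1$ elsewhere. Then $(L-\mu)\phi=0$ on $A$ and $1\le\phi\le K^2$. Summation by parts with $u=R\delta_x$ gives
$$
 1\le\phi(x)=\sum_{y\in A,\ z\notin A,\ \{y,z\}\in E}b_{\{y,z\}}\bigl(u(y)-\phi(y)u(z)\bigr).
$$
The levels of all $y,z$ in this sum differ from $\ell(x)$ by more than $8$. By \eqref{eq:decay} the sum is at most $2dNK^{-2}<1$, a contradiction. Therefore $\ell(e)\le25k+3$ for every edge $e$.
\end{proof}

We pass to eigenvectors by rank-one spectral averaging, a device from the theory of random operators \cite{SW}.

\begin{corollary}\label{cor:spread}
Let $2\le j\le k$. Then
\begin{enumerate}
\item $1\prec|\psi_j(e)|$ for every edge $e$;
\item $1\prec|\lambda_j-\nu|$ for all eigenvalues $\nu$ of a prescribed subgraph that omits an edge;
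\item $1\prec\lambda_j-\lambda_{j-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:first}, some edge $e_0$ has $\partial_{e_0}\lambda_j\ge Q^{-5}$. For each fixed $e_0$, replace $b_{e_0}$ by an independent copy to obtain weights $b'$ and an operator $L'$. Let $\mathcal B$ be the set of $\mu\in[Q^{-3},2d]$ at which Proposition~\ref{prop:green} fails for $L'$, with the constant belonging to $\tau$. Its expected measure is at most $2dQ^{-\tau}$. Given $b'$, the eigenvalue $\lambda_j$ is monotone in $b_{e_0}$, which has density at most $Q$. Hence
$$
 \mathbb P\bigl(\partial_{e_0}\lambda_j\ge Q^{-5},\ \lambda_j\in\mathcal B\bigr)\le2dQ^{6-\tau}.
$$
By interlacing, $L'$ has at most $k$ eigenvalues below $\lambda_j$. Also $(L'-\lambda_j)\psi_j$ is a multiple of $\delta_{e_0}$, so $\psi_j=\pm R'\delta_{e_0}/\|R'\delta_{e_0}\|_2$ with $R'=(L'-\lambda_j)^{-1}$. A union bound over $e_0$ proves (1).

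If the subgraph omits $e$, then $\psi_j(e)^2=\partial_e(\lambda_j-\nu)\prec|\lambda_j-\nu|$, which gives (2). By interlacing, the graph with one edge removed has an eigenvalue in $[\lambda_{j-1},\lambda_j]$, which gives (3).
\end{proof}

We now reduce the eigenvalue equations to a system of bounded size. Fix $I\subset\{2,\dots,k\}$, a nonempty set $\Omega$ of at most $k^2$ vertices, and a forest $T$ formed by edges inside $\Omega$. Let $\gamma$ denote the weights on $T$ and $\alpha$ the other weights inside $\Omega$. Let $\beta$ denote the weights of the edges leaving $\Omega$, also regarded as a diagonal matrix. With the Laplacians of the induced subgraphs,
$$
 L=(L_\Omega\oplus L_{\Omega^c})+B\beta B^\top ,
$$
where the columns of $B$ are the vectors $\delta_e$ of the leaving edges. Let $B_1$ and $B_2$ consist of the rows of $B$ in $\Omega$ and $\Omega^c$, and put $M(\mu)=B_2^\top(L_{\Omega^c}-\mu)^{-1}B_2$. For $j\in I$ define
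$$
 \cA_j=\begin{pmatrix}L_\Omega-\mu_j&B_1\\-\beta B_1^\top&1+\beta M_j\end{pmatrix},\qquad P_j=\det\cA_j .
$$
Here $\alpha,\beta,\gamma$, the numbers $\mu=(\mu_j)_{j\in I}$ and the entries of the matrices $M_j$ are indeterminates. If $\Omega=V$, only the upper left block is present.

For a polynomial $W$ in these indeterminates, let $W^*$ be its value at the actual weights, with $\mu_j=\lambda_j$ and $M_j=M(\lambda_j)$. Solving the eigenvalue equation on $\Omega^c$ shows that $\cA_j^*$ annihilates $(\psi_j|_\Omega,\beta B^\top\psi_j)$, and that this vector is nonzero. Thus $P_j^*=0$.

Up to relabeling, there are only boundedly many possibilities for $I$, $T$ and the edges meeting $\Omega$. All polynomials below are chosen in terms of these data, so their degrees and coefficients are bounded. Hence $W^*$ is admissible, and $|W^*|\prec1$ by Corollary~\ref{cor:spread}(2). If $W$ does not involve $\gamma$ and $e$ meets $\Omega$, the chain rule gives
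\begin{equation}\label{eq:chain}
 \partial_e(W^*)=\Bigl(\frac{\partial W}{\partial b_e}\Bigr)^*+\sum_{j\in I}W_{[j]}\,\partial_e\lambda_j .
\end{equation}
Here $W_{[j]}$ is the derivative in $\mu_j$, taken after substituting $M_j=M(\mu_j)$ and evaluated at the actual point. It satisfies $|W_{[j]}|\prec1$. The first term on the right vanishes for $e\in T$.

To eliminate $\gamma$, we homogenize separately in each $\gamma_e$ and let $\gamma$ range over the product $(\mathbb P^1)^T$ of complex projective lines. For $P_j$ we use degree one. At $\beta=0$ we have $P_j=\det(L_\Omega-\mu_j)$. If $T_\infty$ is the set of edges with $\gamma_e=\infty$, the homogenized equation $P_j=0$ at $\beta=0$ therefore reads $p_\gamma(\mu_j)=0$, where
$$
 p_\gamma(s)=\text{the coefficient of }\prod_{e\in T_\infty}\gamma_e\text{ in }\det(L_\Omega-s).
$$
Up to sign, the coefficient of $s^{|\Omega|-|T_\infty|}$ in $p_\gamma$ is the Gram determinant of $(\delta_e)_{e\in T_\infty}$. It is nonzero because $T$ is a forest. So $p_\gamma$ is a nonzero polynomial of degree at most $|\Omega|$. It vanishes at $0$ and factors over the components of $\Omega$.

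\begin{lemma}\label{lem:elim}
Consider finitely many polynomials in the above indeterminates. Suppose that a polynomial $W_0(\alpha,\mu)$ vanishes whenever their homogenizations have a common zero with $\beta=0$. Then the ideal they generate contains a polynomial $W$ that does not involve $\gamma$ and satisfies $W|_{\beta=0}=W_0^n$ for some $n\ge1$.
\end{lemma}

\begin{proof}
Projection along a projective variety is a closed map \cite[Lecture~3]{Harris}. So the set $Z$ of values of $(\alpha,\beta,\mu,(M_j))$ admitting a common zero $\gamma\in(\mathbb P^1)^T$ is Zariski closed. By the Nullstellensatz, a power of $W_0$ is congruent modulo $\beta$ to a polynomial $W_1$ that vanishes on $Z$. This polynomial vanishes at all affine common zeros, so a power of $W_1$ lies in the ideal.
\end{proof}

For a set $T$ of $|I|$ edges, put $\cJ_I(T)=|\det(\partial_e\lambda_j)_{e\in T,j\in I}|$. Such Jacobians appear in Klopp's decorrelation estimates for the Anderson model \cite{Klopp}. We need a lower bound at a prescribed place in the graph.

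\begin{proposition}\label{prop:jacobian}
For each $x\in V$ and $I\subset\{2,\dots,k\}$, there is a random tree $T$ with $|I|$ edges that contains $x$ and satisfies $1\prec\cJ_I(T)$.
\end{proposition}

\begin{proof}
We use induction on $m=|I|$, starting from the single vertex $x$ and $\cJ_\emptyset=1$. Fix $j\in I$, take the tree $T$ for $I\setminus\{j\}$, and let $\Omega$ be its vertex set. Then $|\Omega|=m<N$. Let $\xi$ be the maximum of $\cJ_I(T\cup\{e\})$ over the edges $e$ leaving $\Omega$. It suffices to prove $1\prec\xi$.

The polynomial $p_\gamma$ cannot have $m$ distinct nonzero roots. Hence Lemma~\ref{lem:elim} applies to $(P_i)_{i\in I}$ with
$$
 W_0=\prod_{i\in I}\mu_i\prod_{i<i'}(\mu_i-\mu_{i'}).
$$
The resulting polynomial satisfies $W^*=0$, whereas $1\prec|W_0^*|$ by Corollary~\ref{cor:spread}(3).

For a leaving edge $e$, choose numbers $c_{e'}$ such that the directional derivative $X=\partial_e+\sum_{e'\in T}c_{e'}\partial_{e'}$ annihilates $\lambda_i$ at $b$ for all $i\in I\setminus\{j\}$. Cramer's rule and the induction hypothesis give
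$$
 |c_{e'}|\prec1,\qquad |X\lambda_j|=\frac{\cJ_I(T\cup\{e\})}{\cJ_{I\setminus\{j\}}(T)}\prec\xi .
$$
By \eqref{eq:chain} and Lemma~\ref{lem:logder},
$$
 \Bigl|\Bigl(\frac{\partial W}{\partial b_e}\Bigr)^*\Bigr|=\bigl|X(W^*)-W_{[j]}X\lambda_j\bigr|\prec|W^*|+\xi .
$$
The same estimate applies with any $\beta$-derivative of $W$ in place of $W$. Starting from $W^*=0$, we conclude that all $\beta$-derivatives of $W$ are $\prec\xi$ in absolute value at the actual point. Taylor's formula in $\beta$ now gives $|W_0^*|^n\prec\xi$.
\end{proof}

\begin{theorem}\label{thm:minors}
Let a connected graph of degree at most $d$ have $Q$-random weights, and let $k\le N$ and $\tau>0$. There is $C=C(k,d,\tau)$ such that, with probability at least $1-Q^{-\tau}$,
$$
 \bigl|\det(\psi_j(x))_{x\in S,\,j\in I_0}\bigr|\ge Q^{-C}
$$
for all $I_0\subset\{1,\dots,k\}$ and all $S\subset V$ with $|S|=|I_0|$.
\end{theorem}

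\begin{proof}
Fix $S$ and $I_0$, and call the determinant $\mathcal D$. Put $I=I_0\setminus\{1\}$ and $m=|I|$. Since $|\psi_1|=N^{-1/2}$, we may assume $m\ge1$.

\emph{Step 1: the forest.} For each $x\in S$ take the tree from Proposition~\ref{prop:jacobian}. Let $\Omega$ be the union of their vertex sets, and let $\Omega_1,\Omega_2,\dots$ be the components of the induced subgraph. Each component contains one of the trees entirely, and we select one. Put $m_c=|S\cap\Omega_c|$, except that $m_1$ is reduced by one if $1\in I_0$. Then $\sum_cm_c=m$.

For each selected tree, the $m$ vectors $(\partial_e\lambda_j)_{j\in I}$ have bounded entries and determinant $\succ1$ in absolute value. So for any proper subspace of $\mathbb R^m$, one of them has distance $\succ1$ from it. Choose $m_c$ edges from the tree in $\Omega_c$ for each $c$ in turn, always maximizing the distance to the span of the vectors already chosen. We obtain a forest $T$ with exactly $m_c$ edges in $\Omega_c$ and
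\begin{equation}\label{eq:JT}
 1\prec\cJ_I(T).
\end{equation}

\emph{Step 2: a polynomial for the minor.} Let $Y_j$ be the $S\times S$ block of the adjugate $\adj\cA_j$ for $j\in I$, and let $Y_1$ be the $S\times S$ matrix of ones. Put
$$
 P_0=\det\sum_{j\in I_0}Y_j .
$$
The columns of $\adj\cA_j^*$ are multiples of the null vector $(\psi_j|_\Omega,\beta B^\top\psi_j)$. This vector has norm $\succ1$ by Corollary~\ref{cor:spread}(1), because $\Omega$ contains an edge. Therefore $Y_j^*=\psi_j|_S\,c_j^\top$ with $\|c_j\|_2\prec1$, and this is also true for $j=1$. It follows that
\begin{equation}\label{eq:P0}
 |P_0^*|=|\mathcal D|\,\bigl|\det(c_j)_{j\in I_0}\bigr|\prec|\mathcal D| .
\end{equation}

\emph{Step 3: the decoupled system.} Let $\beta=0$, so that the matrices $M_j$ drop out. Give $(\alpha,\mu)$ algebraically independent values. We claim that $P_0$ and $(P_j)_{j\in I}$ have no common zero in $(\mathbb P^1)^T$.

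Let $\gamma$ be a common zero of $(P_j)_{j\in I}$. Let $n_c$ count the $\mu_j$ that are roots of the factor of $p_\gamma$ belonging to $\Omega_c$. These $\mu_j$ are algebraic over the field generated by the finite weights in $\Omega_c$. Comparing transcendence degrees gives
$$
 n_c\le\#\{e\in T:\ e\subset\Omega_c,\ \gamma_e\ne\infty\}\le m_c .
$$
Since $\sum n_c\ge m=\sum m_c$, equality holds throughout. Thus $\gamma$ is finite, the weights in each $\Omega_c$ are algebraically independent, and each $\mu_j$ belongs to exactly one component.

By Lemma~\ref{lem:galois}, $\mu_j$ is a simple eigenvalue of $L_\Omega$, with an eigenvector $\phi_j$ supported in its component. The $\Omega\times\Omega$ block of $\adj\cA_j$ is $\adj(L_\Omega-\mu_j)$, a nonzero multiple of $\phi_j\phi_j^\top$. With $\phi_1=\mathbf 1$, we see that $P_0$ is a nonzero multiple of
$$
 \bigl(\det(\phi_j(x))_{x\in S,\,j\in I_0}\bigr)^2 .
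$$
Group the rows and columns by components, assigning the column $\phi_1$, if present, to $\Omega_1$. Because $n_c=m_c$, the matrix is block triangular with square diagonal blocks. These blocks are nonsingular by Lemma~\ref{lem:galois}. Hence $P_0\ne0$, which proves the claim.

The values $(\alpha,\mu)$ admitting a common zero at $\beta=0$ therefore form a proper Zariski closed set. Let $W_0\ne0$ be a polynomial vanishing on it, and let $W$ be given by Lemma~\ref{lem:elim}. Since $P_j^*=0$ for $j\in I$, membership in the ideal and \eqref{eq:P0} give $|W^*|\prec|\mathcal D|$.

\emph{Step 4: conclusion.} Let $U$ be $W$, $W_0$, or any of their partial derivatives. Apply \eqref{eq:chain} to $U$ for the edges in $T$. By \eqref{eq:JT} and Lemma~\ref{lem:logder}, we get $|U_{[j]}|\prec|U^*|$ for all $j\in I$. Applying \eqref{eq:chain} to the other edges meeting $\Omega$ then gives $|(\partial U/\partial b_e)^*|\prec|U^*|$.

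Iterating this for the $\beta$-derivatives of $W$ and using Taylor's formula yields $|W_0^*|^n\prec|W^*|$. For $W_0$ and its derivatives we have $U_{[j]}=(\partial U/\partial\mu_j)^*$, so we may iterate in both $\alpha$ and $\mu$. Some derivative of $W_0$ is a nonzero constant, whence $1\prec|W_0^*|$. Altogether,
$$
 1\prec|W_0^*|^n\prec|W^*|\prec|\mathcal D| .
$$
A union bound over $S$ and $I_0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:prony}
On the event in Theorem~\ref{thm:minors}, every $z$ with at most $k$ nonzero values satisfies
$$
 \sum_{j=1}^k|\langle z,\psi_j\rangle|^2\ge Q^{-2C}\|z\|_2^2 .
$$
In particular, for $k=2J$ these coefficients determine every $J$-sparse signal. Moreover, $|\psi_j(x)-\psi_j(y)|\ge Q^{-C}$ for $2\le j\le k$ and all $x\ne y$.
\end{corollary}

\begin{proof}
The singular values of a square submatrix of an orthogonal matrix are at most one. So the smallest is at least the absolute value of the determinant. The last assertion follows from the case $I_0=\{1,j\}$.
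\end{proof}

\section{Optimal Recovery from Noisy Measurements}\label{sec:noisy}

We can now determine the optimal amplification.

\begin{theorem}\label{thm:main}
Let a connected graph of degree at most $d$ have $Q$-random weights, and let $1\le J\le N/2$ and $\tau>0$. There is $C=C(J,d,\tau)$ such that, with probability at least $1-Q^{-\tau}$,
$$
 e^{t\lambda_{2J}}\le\amp_J(t)\le Q^Ce^{t\lambda_{2J}}\qquad\text{for all }t\ge0 .
$$
The upper bound is achieved by any $J$-sparse $\hat g$ with $\|e^{t\Delta}\hat g-f\|_2\le\epsilon$. The lower bound holds for all positive weights, even if the sources are known to lie in a given set of $2J$ vertices.
\end{theorem}

\begin{proof}
The difference $z=\hat g-g$ has at most $2J$ nonzero values. Corollary~\ref{cor:prony} with $k=2J$ gives
$$
 2\epsilon\ge\|e^{t\Delta}z\|_2\ge e^{-t\lambda_{2J}}Q^{-C}\|z\|_2 .
$$
Conversely, any $2J$ vertices support a vector $z$ that is orthogonal to $\psi_1,\dots,\psi_{2J-1}$ and has norm $2\epsilon e^{t\lambda_{2J}}$. Then $\|e^{t\Delta}z\|_2\le2\epsilon$. Write $z=g-g'$ with $J$-sparse $g$ and $g'$. The observation $f=e^{t\Delta}(g+g')/2$ is consistent with both, so any estimate is at distance at least $\|z\|_2/2$ from one of them.
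\end{proof}

The polynomial factor is necessary, and its exponent must grow with $J$. Take a path with weights in $[1/2,1]$ and an endpoint $x$, and let $k=2J$. The vector $z=\prod_{j<k}(L-\lambda_j)\delta_x$ is supported on $k$ vertices, has norm at least $2^{-k}$, and is orthogonal to $\psi_1,\dots,\psi_{k-1}$. It satisfies $|\langle z,\psi_k\rangle|\le\lambda_k^{k-1}\le(\pi k/N)^{2k-2}$. The argument above then gives $\amp_J(t)\ge c_JN^{4J-2}e^{t\lambda_{2J}}$ for large $t$, with $c_J>0$.

\section{Dual Certificates and More General Signal Models}\label{sec:general}

For separated sources, the case $k=2$ of Theorem~\ref{thm:minors} already produces a dual certificate, regardless of the number of sources. The passage from a certificate to an error bound is standard, see \cite{BM,CFG}. As in \cite{BLPF}, we work with normalized atoms. We localize them with a Chebyshev polynomial of the Laplacian, as in the diameter bounds of \cite{CFM}.

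\begin{definition}
Given $w:V\to(0,\infty)$, the program (LP$_w$) minimizes $\|w\tilde g\|_1$ subject to $\|e^{t\Delta}\tilde g-f\|_2\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:lp}
There is $C=C(d,\tau)$ such that the following holds with probability at least $1-Q^{-\tau}$. For each $\Lambda\in[4\lambda_2,2d]$ there is an explicit function $w$, independent of $g$, $t$ and $\epsilon$, with this property. If the points in the support of $g$ have mutual graph distance at least $C\Lambda^{-1/2}\log Q$, then for all $t,\epsilon\ge0$ every solution $\hat g$ of {\rm(LP$_w$)} satisfies
$$
 \|\hat g-g\|_2\le Q^Ce^{t\Lambda}\epsilon .
$$
\end{theorem}

For $(2d)^{-1}\le t/\log Q\le(4\lambda_2)^{-1}$, the choice $\Lambda=t^{-1}\log Q$ gives polynomial amplification at separation $C\sqrt{t\log Q}$. For smaller $t$, every feasible point already has an error of at most $2Q\epsilon$.

\begin{proof}
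Let $C_0$ be the constant in Theorem~\ref{thm:minors} for $k=2$, and let $A=4C_0+8$. Let $\mathsf T_n$ be the Chebyshev polynomials, and take the least $n$ with $\eta^{-1}:=\mathsf T_n(1+\Lambda/d)\ge Q^A$. Then $\eta\ge Q^{-A}/6$ and $n\le C\Lambda^{-1/2}\log Q$. We may thus assume that the points in the support $S$ of $g$ are more than $4n$ apart. Put
$$
 p(\lambda)=\eta\,\mathsf T_n\bigl(1+(\Lambda-\lambda)/d\bigr),\qquad \Psi=p(L),\qquad w(x)=\|\Psi\delta_x\|_2,\qquad \phi_x=\frac{\Psi\delta_x}{w(x)} .
$$
We have $p(0)=1$, $0<p\le1$ on $[0,\Lambda]$, and $|p|\le\eta$ on $[\Lambda,2d]$. In particular $N^{-1/2}\le w\le1$. Since $p$ has only real roots, $\log p$ is concave on $[0,\Lambda]$, and so $p(\lambda_2)\ge\eta^{1/4}$. The Cauchy--Binet formula in the eigenbasis gives, for $x\ne y$,
$$
 1-\langle\phi_x,\phi_y\rangle^2\ge\eta^{1/2}Q^{-2C_0}=:2\xi ,
$$
so $|\langle\phi_x,\phi_y\rangle|\le1-\xi$. This inner product vanishes if $x$ and $y$ are more than $2n$ apart. Hence $(\phi_v)_{v\in S}$ is orthonormal, and each $\phi_x$ is orthogonal to all but at most one of these vectors. The function
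$$
 h=\Psi a,\qquad a=\sum_{v\in S}\sgn(g(v))\,\phi_v ,
$$
is therefore a dual certificate: $h=w\sgn g$ on $S$, and $|h|\le(1-\xi)w$ elsewhere.

Let $z=\hat g-g$, and let $\chi_S$ be the characteristic function of $S$. From $\|w\hat g\|_1\le\|wg\|_1=\langle h,g\rangle$ we obtain
$$
 \xi\|wz\chi_{S^c}\|_1\le\|w\hat g\|_1-\langle h,\hat g\rangle\le-\langle a,\Psi z\rangle\le\sqrt N\,\|\Psi z\|_2 .
$$
By orthonormality, $\|wz\chi_S\|_2=\|\Psi(z\chi_S)\|_2\le\|\Psi z\|_2+\|wz\chi_{S^c}\|_1$. Combining these estimates and splitting the spectrum at $\Lambda$ gives
$$
 \|z\|_2\le\frac{3N}{\xi}\|\Psi z\|_2\le\frac{3N}{\xi}\bigl(2e^{t\Lambda}\epsilon+\eta\|z\|_2\bigr).
$$
Since $3N\eta/\xi\le6NQ^{-4}<1/2$, the last term can be absorbed on the left.
\end{proof}

\subsection{Heat kernels with different time parameters}

We turn to the second model in \cite{BM}, in which $f=\sum_yg(y)e^{t_y\Delta}\delta_y+\omega$ with known times $t_y$. There it is treated as a small perturbation of the first. As in Section~\ref{sec:noisy}, stability is governed by the smallest singular value $\sigma(S)$ of the matrix with columns $e^{t_x\Delta}\delta_x$, $x\in S$. Up to a polynomial factor, this number depends on $S$ only through the list of its times.

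\begin{theorem}\label{thm:times}
Fix deterministic times $t_y\in[0,Q]$ for $y\in V$. There is $C=C(k,d,\tau)$ such that the following holds with probability at least $1-Q^{-\tau}$. If $S=\{x_1,\dots,x_r\}$ with $r\le k$ is ordered so that $t_{x_1}\ge\dots\ge t_{x_r}$, then
$$
 Q^{-C}\le\sigma(S)\,\exp\Bigl(\sum_{i=2}^rt_{x_i}(\lambda_i-\lambda_{i-1})\Bigr)\le Q^C .
$$
\end{theorem}

\begin{proof}
Write $t_i=t_{x_i}$, and put $\theta_\pi=\sum_it_i\lambda_{\pi(i)}$ for permutations $\pi$ of $\{1,\dots,r\}$. Summation by parts gives
\begin{equation}\label{eq:abel}
 \theta_\pi-\theta_\id=\sum_{i<r}(t_i-t_{i+1})\sum_{l\le i}(\lambda_{\pi(l)}-\lambda_l)\ge0 .
\end{equation}
Let $\vol(S)$ be the product of the $r$ singular values. We claim that
\begin{equation}\label{eq:vol}
 e^{-\theta_\id}\prec\vol(S)\prec e^{-\theta_\id}.
\end{equation}
This implies the theorem. Indeed, by the Cauchy--Binet formula, the product of the $r-1$ largest singular values is within a factor $\sqrt r$ of $\max_l\vol(S\setminus\{x_l\})$. By \eqref{eq:vol}, this maximum is $\exp(-\sum_{i\ge2}t_i\lambda_{i-1})$ up to a polynomial factor.

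In the eigenbasis, every maximal minor of the matrix has absolute value at most $r!\,e^{-\theta_\id}$. This proves the upper bound in \eqref{eq:vol}. For the lower bound, fix a vertex $o$ and put
$$
 c_\pi=\sgn(\pi)\prod_i\psi_{\pi(i)}(o)\psi_{\pi(i)}(x_i),\qquad F_n=\sum_\pi c_\pi\theta_\pi^ne^{-\theta_\pi}.
$$
Then $F_0$ is one of these minors times $\prod_{j\le r}\psi_j(o)$, so $|F_0|\le\vol(S)$. The functions $c_\pi$ are admissible, because $\psi_j\psi_j^\top$ is $\adj(\lambda_j-L)$ divided by its trace. They are homogeneous of degree zero in $b$, and $\theta_\pi$ is homogeneous of degree one. Thus
$$
 \sum_eb_e\,\partial_eF_n=nF_n-F_{n+1}.
$$
Replacing the exponential by its Taylor polynomial of degree $\lceil Q^2\rceil$ makes $F_n$ admissible. Since $\theta_\pi\le2dkQ$, this changes $F_n$ and $\sum_eb_e\partial_eF_n$ by at most $e^{-Q^2}$ for $n\le r!$ and large $Q$. Lemma~\ref{lem:logder} and induction give $|F_n|\prec|F_0|+e^{-Q^2}$ for $n<r!$.

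For $s\ge1$, interpolate $\theta\mapsto e^{-(s-1)(\theta-\theta_\id)}$ at the nodes $\theta_\pi$ by a polynomial of degree less than $r!$. By \eqref{eq:abel}, divided differences of order $n$ are bounded by $s^n$. Newton's formula then bounds the coefficients by $C(sQ)^{r!}$. Consequently,
\begin{equation}\label{eq:extrapolate}
 \Bigl|\sum_\pi c_\pi e^{-s(\theta_\pi-\theta_\id)}\Bigr|\le C(sQ)^{r!}e^{\theta_\id}\max_{n<r!}|F_n| .
\end{equation}

Let $K$ be a large power of $Q$. By the pigeonhole principle, we can choose $s\in\{1,K^2,\dots,K^{2r-2}\}$ such that none of the numbers $s(t_i-t_{i+1})$ lies in $(1/K,K)$. Divide $\{1,\dots,r\}$ into blocks by cutting wherever this number is at least $K$. If $\pi$ preserves every block, then $s(\theta_\pi-\theta_\id)\le C/K$ by \eqref{eq:abel}. Otherwise $s(\theta_\pi-\theta_\id)\ge K\min_{i<r}(\lambda_{i+1}-\lambda_i)$, and this minimum is $\succ1$ by Corollary~\ref{cor:spread}.

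The sum of $c_\pi$ over the permutations that preserve every block is $\prod_{j\le r}\psi_j(o)$ times a product of minors. Its absolute value is $\succ1$ by Theorem~\ref{thm:minors}. So the left side of \eqref{eq:extrapolate} is at least $Q^{-C}$ with the required probability, once $K$ is a sufficiently large power of $Q$. We conclude that $1\prec e^{\theta_\id}(|F_0|+e^{-Q^2})$. The second term is negligible for large $Q$, and \eqref{eq:vol} follows.
\end{proof}

\begin{corollary}
On the event in Theorem~\ref{thm:times} with $k=2J$, the optimal amplification for $J$ sources in this model is within a factor $Q^C$ of
$$
 \exp\Bigl(\sum_{i=2}^{2J}t_{(i)}(\lambda_i-\lambda_{i-1})\Bigr),
$$
where $t_{(1)}\ge t_{(2)}\ge\dots$ are the times $(t_y)_{y\in V}$ in decreasing order.
\end{corollary}

\begin{proof}
The argument for Theorem~\ref{thm:main} places the optimal amplification between $\max_{|S|=2J}\sigma(S)^{-1}$ and twice that number. The exponent in Theorem~\ref{thm:times} is largest when $S$ carries the $2J$ largest times.
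\end{proof}

\begin{thebibliography}{99}

\bibitem{BLPF} B.~Bernstein, S.~Liu, C.~Papadaniil and C.~Fernandez-Granda, \emph{Sparse recovery beyond compressed sensing: separable nonlinear inverse problems}, arXiv:1905.04627.

\bibitem{BM} B.~G. Bodmann and J.~J. May, \emph{Deconvolution on graphs via linear programming}, arXiv:2305.02635.

\bibitem{CFG} E.~J. Cand\`es and C.~Fernandez-Granda, \emph{Towards a mathematical theory of super-resolution}, Comm. Pure Appl. Math. \textbf{67} (2014), 906--956.

\bibitem{CFM} F.~R.~K. Chung, V.~Faber and T.~A. Manteuffel, \emph{An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian}, SIAM J. Discrete Math. \textbf{7} (1994), 443--457.

\bibitem{Conway} J.~B. Conway, \emph{Functions of One Complex Variable I}, 2nd ed., Springer, 1978.

\bibitem{Donoho} D.~L. Donoho, \emph{Superresolution via sparsity constraints}, SIAM J. Math. Anal. \textbf{23} (1992), 1309--1331.

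\bibitem{Emmrich} T.~Emmrich, \emph{Chebotar\"ev's nonvanishing minors for eigenvectors of random matrices and graphs}, arXiv:2304.12075.

\bibitem{Harris} J.~Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{Klopp} F.~Klopp, \emph{Decorrelation estimates for the eigenlevels of the discrete Anderson model in the localized regime}, Comm. Math. Phys. \textbf{303} (2011), 233--260.

\bibitem{Pena} R.~Pena, X.~Bresson and P.~Vandergheynst, \emph{Source localization on graphs via $\ell_1$ recovery and spectral graph theory}, arXiv:1603.07584.

\bibitem{PGPR} S.~Pineda Montoya, E.~Gallego Gonz\'alez, J.~Porras Barrera and J.~H. R\'ua Mu\~noz, \emph{Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates}, arXiv:2611.21979.

\bibitem{PPP} C.~Poignard, T.~Pereira and J.~P. Pade, \emph{Spectra of Laplacian matrices of weighted graphs: structural genericity properties}, arXiv:1704.01677.

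\bibitem{SW} B.~Simon and T.~Wolff, \emph{Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians}, Comm. Pure Appl. Math. \textbf{39} (1986), 75--90.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

\bibitem{Tao} T.~Tao, \emph{An uncertainty principle for cyclic groups of prime order}, Math. Res. Lett. \textbf{12} (2005), 121--127.

\end{thebibliography}

\end{document}
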